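# Sharp limits on combining Gaussian bandwidths in kernel two-sample tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test based on the maximum mean discrepancy (MMD) requires a kernel. A standard choice maximizes the ratio of the squared MMD to the standard deviation of its linear time estimate, since this ratio determines the sample size needed under the normal approximation. We find, up to absolute constants, how far this sample size can be reduced by using a non-negative combination of isotropic Gaussian kernels in place of the best single bandwidth. For any two distinct distributions on $\mathbb R^D$, if a combination of $d$ bandwidths needs $n$ samples, then one of those bandwidths alone needs $O(n\min\{d,\ \log n+D^{1/3}\})$. No smoothness or moment condition is imposed. The bound $O(n(\log n+D^{1/3}))$ also holds against every Gaussian scale mixture, including the Laplace, Matérn and inverse multiquadric kernels. Conversely, for all $n$, $d$ and $D$ we construct distributions on which a combination of at most $d$ bandwidths needs $O(n)$ samples, while every single bandwidth needs $\Omega(n\min\{d,\ \log n+D^{1/3}\})$.

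## 1 Introduction

In the two-sample problem, we observe independent samples from distributions $p$ and $q$, and must decide whether $p=q$. Tests based on the maximum mean discrepancy (MMD) compare the means of the two samples in a reproducing kernel Hilbert space [3]. The amount of data they need depends strongly on the kernel.

Gretton et al. [4] choose the kernel by maximizing the ratio of the squared MMD to the standard deviation of its linear time estimate. They consider two strategies: *opt* searches over non-negative combinations of $d$ base kernels, and *max-ratio* keeps the best base kernel. With one kernel per coordinate, *opt* was much better in their experiments. With isotropic Gaussian kernels of different bandwidths, it was no better than *max-ratio*. As a next step they suggest tuning a single bandwidth continuously, which was later done for the quadratic time test in [15]. This leaves open how much a combination of bandwidths can gain over a perfectly tuned single one.

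For the unnormalized MMD of [12] there is no gain, since the MMD squared is linear in the kernel. For the ratio, the only distribution-free comparison we know of follows from the Cauchy–Schwarz inequality. It allows a factor of order $d$ in sample size, and says nothing about a continuum of bandwidths. Sharper results restrict the distributions. A single Gaussian bandwidth is minimax optimal over smoothness classes, and aggregation adapts to unknown smoothness [7, 10], but these results concern the worst alternative in a class. Kernels and bandwidths have also been compared for Gaussian data [2] and under particular high dimensional models [8, 16]. Other ways of combining kernels are developed in [1, 6, 17].

We give a comparison that holds for each pair $p\ne q$ on $\mathbb R^D$, and show that it is sharp. Measure sample size by the criterion of [4], and suppose the best combination of $d$ Gaussian kernels needs $n$ samples. Then the largest possible advantage over a single bandwidth has order
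$$\min\{d,\ \log n+D^{1/3}\}.$$
Thus, in fixed dimension, a tuned Gaussian kernel is within a logarithmic factor of every Gaussian scale mixture on every problem. In high dimensions, a combination can need $O(1)$ samples where all single bandwidths need $\Omega(D^{1/3})$. These statements concern the population criterion, so they describe what kernel selection can reach with unlimited training data.

Section 2 reviews the criterion and writes it in terms of integral operators. Section 3 states the two bounds and their consequences. We prove the upper bound in Section 4, and construct the matching examples in Section 5.

## 2 Maximum mean discrepancy, and the cost of a kernel

We first define the sample size associated with a kernel, and then give an equivalent quantity that is easier to analyze. Throughout, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

### 2.1 The linear time criterion

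Let $p\neq q$ be Borel probability measures on $\mathbb R^D$, and let $k$ be a bounded continuous positive definite kernel. For independent $x,x'\sim p$ and $y,y'\sim q$, set
$$h_k=k(x,x')+k(y,y')-k(x,y')-k(x',y),\qquad \eta_k=\mathbf E h_k,\qquad \sigma_k^2=\operatorname{var}h_k .$$
Here $\eta_k$ is the squared MMD. The linear time statistic averages $n/2$ independent copies of $h_k$. Under the normal approximation in [4, Section 3], a test of level $\alpha$ has Type II error $\alpha'$ at sample size
$$2\left(\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\alpha')\right)^2\sigma_k^2/\eta_k^2,$$
where $\Phi$ is the standard normal CDF. Since a test needs at least one observation, we define the *cost* of $k$ as
$$n_k:=1+\sigma_k^2/\eta_k^2=\mathbf Eh_k^2/\eta_k^2. \tag{1}$$
Minimizing $n_k$ is exactly the criterion of [4].

Our base kernels are $k_t(x,y)=\exp(-t|x-y|^2)$, $t>0$. They are characteristic, so $\eta_{k_t}>0$. The symbol $\beta$ denotes finitely supported non-negative weights. For any family $(F_t)$ we write $F_\beta=\sum_t\beta_tF_t$. For non-empty $T\subseteq(0,\infty)$, let
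$$n_{\rm one}(T)=\inf_{t\in T}n_{k_t},\qquad n_{\rm mix}(T)=\inf\{n_{k_\beta}:\ \beta\ne0\text{ supported in }T\}.$$
These are the population costs of *max-ratio* and *opt*.

### 2.2 Signal and noise

Put $\pi=(p+q)/2$, and write $p=(1+g)\pi$ and $q=(1-g)\pi$. Then $|g|\le1$ and $\int g\,d\pi=0$. This representation is also used in [5].

We identify a kernel $A$ with its integral operator on $L^2(\pi)$, and write $(f\otimes f')(x,y)=f(x)f'(y)$. Norms and inner products are those of $L^2(\pi)$ for functions and of $L^2(\pi\otimes\pi)$ for kernels, so $\|A\|$ is the Hilbert–Schmidt norm. Let $P$ be the projection onto functions of mean zero. The *signal* of $k$ is $\langle g,kg\rangle$, and its *noise* and *ratio* are
$$S(k)=\|PkP\|,\qquad r(k)=\langle g,kg\rangle/S(k)\le 1 .$$

We use three facts about positive semidefinite operators.

**(F1)** If $A,A'\succeq0$, then $\langle A,A'\rangle\ge0$. Hence $\|A\|\le\|A+A'\|$, and $\sum_i\|A_i\|^2\le\|\sum_iA_i\|^2$ when all $A_i\succeq0$.

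**(F2)** If $A\succeq0$ and the orthogonal projections $P_i$ sum to the identity, then $\|A\|\le\sum_i\|P_iAP_i\|$. Indeed, $A=\sum_iA^{1/2}P_iA^{1/2}$, and the $i$th term has norm $\|P_iAP_i\|$. In particular, $\|A\|\le S(A)+\langle1,A1\rangle$.

**(F3)** If $A\succeq0$, then $f\mapsto\langle f,Af\rangle^{1/2}$ is a seminorm, and $\langle f,Af\rangle\le\|f\|^2\|A\|$.

**Lemma 1.** *If $\eta_k>0$, then $\tfrac14r(k)^{-2}\le n_k\le r(k)^{-2}$.*

*Proof.* We have $\eta_k=4\langle g,kg\rangle$. Let $\Delta=k(x,\cdot)-k(y,\cdot)$, with mean $\mu$ and second moment operator $V=\mathbf E\,\Delta\otimes\Delta$. Since $h_k$ is the inner product of two independent copies of $\Delta$, we have $\mathbf Eh_k^2=\|V\|_{\rm HS}^2$. In terms of the covariance operators of the feature map,
$$V=\Sigma_p+\Sigma_q+\mu\otimes\mu,\qquad \Sigma_\pi=\tfrac12(\Sigma_p+\Sigma_q)+\tfrac14\mu\otimes\mu .$$
Thus $2\Sigma_\pi\preceq V\preceq4\Sigma_\pi$. As $\|\Sigma_\pi\|_{\rm HS}=S(k)$, (F1) gives $4S(k)^2\le\mathbf Eh_k^2\le16S(k)^2$. $\square$

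## 3 Choice of a single bandwidth

The first theorem limits the gain from combining bandwidths. The second shows that the limit is reached, even when the single bandwidth may be tuned over the whole half-line.

**Theorem 1.** *For all $p\ne q$ on $\mathbb R^D$ and every non-empty $T\subseteq(0,\infty)$,*
$$n_{\rm one}(T)\lesssim n_{\rm mix}(T)\,\min\{|T|,\ \log n_{\rm mix}(T)+D^{1/3}\}.$$

**Theorem 2.** *For all integers $D,d\ge1$ and every real $n\ge1$, there are finitely supported $p\neq q$ on $\mathbb R^D$ and a set $T$ with $|T|\le d$ such that*
$$n_{\rm mix}(T)\lesssim n,\qquad \inf_{t>0}n_{k_t}\gtrsim n\min\{d,\ \log n+D^{1/3}\}.$$

Theorem 1 rests on the following estimate, which is proved in Section 4.

**Proposition 1.** *Let $0<\rho\le1$, and suppose $r(k_t)\le\rho$ for every $t$ in the support of $\beta\neq0$. Then*
$$r(k_\beta)\lesssim\rho\left(\sqrt{\log(1/\rho)}+D^{1/6}\right).$$

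*Proof of Theorem 1.* Fix $\beta\ne0$ supported in $T$. Let $k=k_\beta$, let $\rho$ be the largest $r(k_t)$ on the support of $\beta$, and put $z=r(k)^2/\rho^2$. Lemma 1 gives
$$n_{\rm one}(T)\le\rho^{-2}\le4zn_k.$$
By Proposition 1, $z\lesssim\log(4zn_k)+D^{1/3}$, and therefore $z\lesssim\log n_k+D^{1/3}$. By Cauchy–Schwarz and (F1),
$$\langle g,kg\rangle\le\rho\sum_t\beta_tS(k_t)\le\rho\,|T|^{1/2}S(k),$$
so also $z\le|T|$. Take the infimum over $\beta$. $\square$

**Corollary 1.** *Let $k=\int k_t\,d\mu(t)$ for a finite non-zero Borel measure $\mu$ on $(0,\infty)$. For all $p\neq q$ on $\mathbb R^D$,*
$$\inf_{t>0}n_{k_t}\lesssim n_k\,(\log n_k+D^{1/3}).$$
*The same holds for the energy statistic, $k(x,y)=-|x-y|$, if $p$ and $q$ have finite second moments.*

*Proof.* Approximate $\mu$ weakly by finitely supported measures of the same mass. The kernels converge pointwise and boundedly, so the costs (1) converge, and Theorem 1 applies. For the energy statistic, $-|x-y|$ is a positive multiple of $\int_0^\infty(k_t-1)t^{-3/2}dt$. Adding a constant to $k$ does not change $h_k$, so we may truncate the integral and use dominated convergence. $\square$

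By Schoenberg's theorem [9], the first part covers, up to an additive constant, every non-constant continuous radial kernel that is positive definite in all dimensions. This includes the Laplace, Matérn, rational quadratic and inverse multiquadric kernels, and their non-negative combinations.

We make two remarks. First, for other base kernels the factor $d$ is attained at polynomial cost. Let $\pi$ be uniform on $\{\pm1\}^d$, let $g(x)=d^{-1}\sum_ux_u$, and take the same univariate Gaussian kernel on each coordinate. The centred kernels are equal multiples of the orthogonal kernels $x_uy_u$. Each has ratio $d^{-2}$, while their sum has ratio $d^{-3/2}$.

Second, there is a counterpart for the quadratic time U-statistic on $n$ pairs. Its variance is $(4(n-2)\zeta+2\sigma_k^2)/(n(n-1))$ [11, Ch. 5], where, in the notation of Lemma 1,
$$0\le\zeta\le\langle\mu,V\mu\rangle\le\eta_k(\mathbf Eh_k^2)^{1/2}.$$
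The least $n\geq2$ at which its standard deviation is at most its mean is therefore $\asymp\sqrt{n_k}$. For this measure of sample size, the largest gain from combining bandwidths has order $\min\{\sqrt d,\ \sqrt{\log n}+D^{1/6}\}$.

## 4 Proof of the upper bound

Define
$$\Lambda(t)=\log\langle1,k_t1\rangle,\qquad \ell(t)=\log\frac{\|k_t\|}{\langle1,k_t1\rangle}=\tfrac12\Lambda(2t)-\Lambda(t)\ge0 .$$
The function $\Lambda$ is convex, so $\ell$ is non-decreasing. Let $\varepsilon>0$ be an absolute constant, fixed in Section 4.3. Call $t$ *wide* if $e^{2\ell(t)}\le1+\varepsilon^2$, and *narrow* otherwise.

The signal is additive in $\beta$, and by (F1) deleting weights cannot increase the noise. We may therefore split the support of $\beta$ into a bounded number of sets and treat each separately.

### 4.1 Narrow kernels

Suppose all $t$ in the support are narrow. We group the bandwidths using the convexity of $\Lambda$, much as temperatures are grouped in annealing schedules [13].

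For $s\le t$, we have $\langle k_s,k_t\rangle=e^{\Lambda(s+t)}$ and $\Lambda(s+t)-\Lambda(t)\ge\Lambda(2s)-\Lambda(s)$. This inequality can be written in two ways:
$$\langle k_s,k_t\rangle\ge e^{2\ell(s)}\langle1,k_s1\rangle\langle1,k_t1\rangle,\qquad \langle k_s,k_t\rangle\ge e^{\ell(s)-\ell(t)}\|k_s\|\|k_t\|. \tag{2}$$
The first gives $\|k_\beta\|^2\ge(1+\varepsilon^2)\langle1,k_\beta1\rangle^2$. By (F2), it follows that $\|k_\beta\|\lesssim S(k_\beta)$.

For $j\ge0$, let $\beta^j$ be the restriction of $\beta$ to $\{t:j\le\ell(t)<j+1\}$. The second inequality in (2) gives $\sum_t\beta^j_t\|k_t\|\le\sqrt e\,\|k_{\beta^j}\|$. For $t$ in this group, since $|g|\le1$,
$$\langle g,k_tg\rangle\le\min\{\rho S(k_t),\langle1,k_t1\rangle\}\le\min\{\rho,e^{-j}\}\|k_t\| .$$
Cauchy–Schwarz and (F1) now yield
$$\langle g,k_\beta g\rangle\lesssim\Big(\sum_{j\ge0}\min\{\rho,e^{-j}\}^2\Big)^{1/2}\|k_\beta\|\lesssim\rho\sqrt{1+\log(1/\rho)}\;S(k_\beta),$$
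as required.

### 4.2 A decomposition of the Gaussian kernel

A wide kernel is nearly constant, so its noise can be far smaller than its norm. To handle this, we remove the terms that centring annihilates, starting from the usual power series of the Gaussian kernel [14].

Fix an origin and a number $m\ge0$; both will be chosen in Section 4.3. Put
$$b(x)=|x|^2-m,\qquad G(x,y)=2\langle x,y\rangle,\qquad \psi(x,y)=G(x,y)-b(x)-b(y),$$
$$w_t=e^{-tb},\qquad u_t=w_t-1,\qquad R_t=(w_t\otimes w_t)(e^{tG}-1),\qquad Q_t=u_t\otimes u_t+R_t .$$
Here products and exponentials of kernels are pointwise. All pointwise powers of $G$ are positive semidefinite, so $R_t,Q_t\succeq0$. Moreover,
$$e^{2mt}k_t=e^{t\psi}=Q_t+u_t\otimes1+1\otimes u_t+1. \tag{3}$$
Thus $Q_t$ and $e^{2mt}k_t$ have the same centred operator, and hence the same signal.

Let $M_t=\{x:t|b(x)|\le1\}$. These sets shrink as $t$ grows. Since $|u_t|\ge1/2$ outside $M_t$,
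$$\pi(M_t^c)\le4\|u_t\|^2. \tag{4}$$
We compare $Q_t$ with four kernels, which we call its *parts*:
$$L_t=tG\,\mathbf 1_{M_t\times M_t},\qquad X_t=e^{t\psi}\,\mathbf 1\{t\psi>2,\ tG>1\},\qquad U^\pm_t=u_t^\pm\otimes u_t^\pm,$$
where $u_t^\pm\geq0$ are the positive and negative parts of $u_t$. The kernels $X_t$ and $U_t^\pm$ are pointwise non-negative and non-decreasing in $t$. Wherever it is non-zero, $L_t$ has the sign of $G$. Set
$$\nu_t=\|L_t\|+\|X_t\|+\|U_t^+\|+\|U_t^-\|,$$
and note that $\|U_t^+\|+\|U_t^-\|=\|u_t\|^2$. We will also use the following observation:
$$\text{on }M_t\times M_t,\quad\text{either }tG\le4\quad\text{or}\quad e^{tG}\le e^2X_t. \tag{5}$$

**Lemma 2.** *The following hold for all weights $\beta$ and all $t>0$.*

*(a) Each part $F$ satisfies $\|F_\beta\|\lesssim\|Q_\beta\|$. Also $\|Q_t\|\asymp\nu_t$.*

*(b) For every $\lambda>0$, we have $\lambda\sum_{t:\nu_t>\lambda}\beta_t\lesssim\|Q_\beta\|$. Consequently, if $\nu_t\le\lambda_0$ on the support of $\beta$, then $\sum_t\beta_t\nu_t^2\lesssim\lambda_0\|Q_\beta\|$.*

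*(c) If $|f|\le2$ and $f$ vanishes outside $M_t$, then*
$$\left|\langle f,Q_tf\rangle^{1/2}-A_f(t)^{1/2}\right|\lesssim\nu_t,\qquad A_f(t):=2t\Big|\int fx\,d\pi\Big|^2+t^2\Big(\int fb\,d\pi\Big)^2 .$$

*Proof.* (a) Every $R_t$ has the sign of $G$, so $|R_\beta|=\sum_t\beta_t|R_t|$. Where $X_t>0$, we have $R_t=X_t(1-e^{-tG})\in[X_t/2,X_t]$. Hence $\|X_\beta\|\le2\|R_\beta\|$.

Next, $R_t\succeq(w_t\otimes w_t)tG\succeq0$. The middle kernel has the sign of $G$ and modulus at least $e^{-2}|L_t|$, so $\|L_\beta\|\le e^2\|R_\beta\|$. The kernels $U_\beta^\pm$ are the restrictions of $\sum_t\beta_tu_t\otimes u_t$ to $\{b<0\}^2$ and $\{b>0\}^2$. The first claim now follows from (F1), and it implies $\nu_t\lesssim\|Q_t\|$.

For the reverse inequality, apply (F2) to $R_t$ with the three sets $M_t$, $\{tb>1\}$ and $\{tb<-1\}$. Where $X_t>0$ we have $|R_t|\le X_t$. Where $X_t=0$:

- on $M_t^2$, we have $tG\le4$, so $|R_t|\lesssim|L_t|$;
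- on $\{tb>1\}^2$, we have $t\psi\le2$, so $|R_t|\le e^2\lesssim U_t^-$;
- on $\{tb<-1\}^2$, we have $tG\le1$, so $|R_t|\lesssim w_t\otimes w_t\lesssim U_t^+$.

Thus $\|Q_t\|\le\|u_t\|^2+\|R_t\|\lesssim\nu_t$.

(b) Let $c>0$ be a small absolute constant. For $F\in\{X,U^+,U^-\}$, monotonicity in $t$ gives
$$\|F_\beta\|\ge c\lambda\sum_{t:\|F_t\|\ge c\lambda}\beta_t .$$
By (a), it remains to treat the set $J$ of support points at which $\nu_t>\lambda$ and these three parts all have norm below $c\lambda$. On $J$ we have $\|L_t\|\ge\lambda/2$.

Let $t'=\max J$. For $t\in J$, put $E=M_t\setminus M_{t'}$, so that $\pi(E)\le8c\lambda$ by (4). By (F1) and (5),
$$\|tG\mathbf 1_{E\times E}\|\le\|(e^{tG}-1)\mathbf 1_{E\times E}\|\le e^4\pi(E)+e^2\|X_t\|\le\lambda/4$$
when $c$ is small enough. Applying (F2) to $L_t$ gives $t\|G\mathbf 1_{M_{t'}\times M_{t'}}\|\ge\lambda/4$. Since
$$|L_\beta|\ge\Big(\sum_{t\in J}\beta_tt\Big)|G|\,\mathbf 1_{M_{t'}\times M_{t'}},$$
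we obtain $\|L_\beta\|\ge\frac\lambda4\sum_{t\in J}\beta_t$. This proves the first claim. The second follows from
$$\sum_t\beta_t\nu_t^2=\int_0^{\lambda_0}2\lambda\sum_{t:\nu_t>\lambda}\beta_t\,d\lambda .$$

(c) We have
$$\langle f,Q_tf\rangle=\langle f,u_t\rangle^2+2t\Big|\int fw_tx\,d\pi\Big|^2+Z,\qquad Z=\langle fw_t,(e^{tG}-1-tG)fw_t\rangle\ge0 .$$
By (5), and because $X_t\ge1$ where it is non-zero, $0\le e^{tG}-1-tG\lesssim L_t^2+X_t^2$ pointwise on $M_t^2$. Hence $Z\lesssim\nu_t^2$. On $M_t$ we have $|u_t+tb|\lesssim u_t^2$, so $|\langle f,u_t\rangle+t\int fb\,d\pi|\lesssim\nu_t$. Finally,
$$2t\Big|\int fu_tx\,d\pi\Big|^2=\langle fu_t,L_tfu_t\rangle\le4\|u_t\|^2\|L_t\|\lesssim\nu_t^2 .$$
The vectors
$$\Big(\langle f,u_t\rangle,\ \sqrt{2t}\int fw_tx\,d\pi,\ \sqrt Z\Big)\quad\text{and}\quad\Big(-t\int fb\,d\pi,\ \sqrt{2t}\int fx\,d\pi,\ 0\Big)$$
are therefore at distance $O(\nu_t)$. Their lengths are the two quantities being compared. $\square$

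Part (c) reduces the signal of a very wide kernel to a combination of $t$ and $t^2$. The next lemma bounds the gain available from such signals. It is the only place where the dimension enters.

**Lemma 3.** *Let $j\in\{1,2\}$ and $a>0$. If $\nu_t\ge at^j$ on the support of $\beta$, then $a\sum_t\beta_tt^j\lesssim D^{1/6}\|Q_\beta\|$.*

*Proof.* After splitting the support into four sets and dividing $a$ by four, we may assume that one part $F$ satisfies $\|F_t\|\ge at^j$ throughout.

Suppose $|F_t|/t^j$ is everywhere non-increasing in $t$, or everywhere non-decreasing. Comparison with the appropriate endpoint of the support then gives $\|F_\beta\|\ge a\sum_t\beta_tt^j$, and Lemma 2(a) finishes the proof. For both values of $j$, this quotient is non-increasing for $L$ and non-decreasing for $X$ and $U^+$. For $U^-$ it is non-increasing when $j=2$.

There remains the case $F=U^-$, $j=1$. Normalize so that $\gamma_t=\beta_tt$ is a probability distribution. Let $t_*$ be a median of $\gamma$ in its support, and put $Y=\{b>1/t_*\}$. For $t\ge t_*$ in the support,
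$$at\le\|u_t^-\|^2\le\pi(Y)+\int_{0<b\le1/t_*}\min\{1,tb\}^2\,d\pi. \tag{6}$$
Let $J'$ contain those $t\ge t_*$ for which the first term on the right is at least $at/2$. Let $J''$ contain those for which the second is. One of these sets has $\gamma$-mass at least $1/4$.

If it is $J'$, then, since $U_t^-\ge\frac14\mathbf 1_{Y\times Y}$ for $t\ge t_*$,
$$\|U_\beta^-\|\ge\tfrac14\pi(Y)\sum_{t\in J'}\beta_t\ge a/32 ,$$
and we are done.

Otherwise, let $H$ be the number of intervals $[2^i,2^{i+1})$ that meet $J''$. For each such interval, let $t_i$ be the least point of $J''$ in it, and let $\bar\gamma_i$ be the $\gamma$-mass of the points of $J''$ in it. By monotonicity, these points contribute to $U^-_\beta$ a kernel of norm at least $a\bar\gamma_i/2$. By (F1) and Cauchy–Schwarz,
$$\|U_\beta^-\|\ge\frac a2\Big(\sum_i\bar\gamma_i^2\Big)^{1/2}\ge\frac a{8\sqrt H}. \tag{7}$$

There is at most one $t_i$ per dyadic interval, so $\sum_i\min\{1,t_ib\}^2/t_i\lesssim b$ for $b>0$. Divide the inequality defining $J''$ by $t_i$, sum over $i$, and use $b\le|x|^2$. This gives
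$$aH\lesssim\operatorname{tr}W,\qquad W:=\int_{M_{t_*}}xx^\top d\pi .$$
The points $t\le t_*$ carry at least half of $\gamma$, so $|L_\beta|\ge\frac12|G|\mathbf 1_{M_{t_*}\times M_{t_*}}$. Therefore
$$\|L_\beta\|\ge\|W\|_{\rm HS}\ge\frac{\operatorname{tr}W}{\sqrt D}\gtrsim\frac{aH}{\sqrt D}. \tag{8}$$
Since $\max\{H^{-1/2},HD^{-1/2}\}\ge D^{-1/6}$, the lemma follows from (7), (8) and Lemma 2(a). $\square$

### 4.3 Wide kernels

Suppose now that all points in the support are wide, and let $\tau$ be the largest. The following lemma, proved in Appendix A, provides the origin and the number $m$.

**Lemma 4.** *For each $\delta\in(0,1)$ there is $\varepsilon>0$, depending only on $\delta$, with the following property. If $e^{2\ell(\tau)}\le1+\varepsilon^2$, then there are an origin, a number $m\ge0$ and a Borel set $B$ with $\pi(B)\ge1/2$ such that*
$$\int_Bx\,d\pi=0,\qquad\int_Bb\,d\pi=0,\qquad\tau|b|\le\delta\ \text{ on }B,\qquad\|e^{\tau\psi}-1\|\le\delta .$$

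By (3), after rescaling the weights we may replace $k_t$ by $Q_t$.

**Centring loses only a constant.** For $t\le\tau$ we have $|e^{t\psi}-1|\le|e^{\tau\psi}-1|$ pointwise. Hence $\|Pu_t\|^2\le S(Q_t)\le\delta$. Also $|u_t|\le2\delta$ on $B$, and $\pi(B)\geq1/2$, so $\|u_t\|^2\lesssim\delta$. By (3) and Lemma 2(a), $\nu_t\lesssim\sqrt\delta$.

Take $f=\mathbf 1_B/\pi(B)$. It vanishes outside $M_t$ for $t\le\tau$, and $A_f=0$. Lemma 2(c) and (b) give
$$\langle f,Q_\beta f\rangle\lesssim\sum_t\beta_t\nu_t^2\lesssim\sqrt\delta\,\|Q_\beta\| .$$
Fix $\delta$ so small that the left side is at most $\|Q_\beta\|/4$ and that $\nu_t\le1$ for all $t\leq\tau$. This fixes $\varepsilon$. The function $1-f$ has mean zero and norm at most one, so (F2) and (F3) give $\|Q_\beta\|\le3S(Q_\beta)+2\langle f,Q_\beta f\rangle$. Thus
$$\|Q_\beta\|\le6S(Q_\beta). \tag{9}$$

It now suffices to bound the signal in terms of $\|Q_\beta\|$. The hypothesis of Proposition 1 gives
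$$\langle g,Q_tg\rangle\le\rho\|Q_t\|\lesssim\rho\nu_t \tag{10}$$
on the support of $\beta$. We split the support once more.

**Bandwidths with $\rho<\nu_t\le1$.** These fall into $O(1+\log(1/\rho))$ groups $\{2^{-j-1}<\nu_t\le2^{-j}\}$. Let $\beta^j$ be the restriction of $\beta$ to group $j$. Lemma 2(b), applied to $\beta^j$, gives $\sum_t\beta_t^j\nu_t\lesssim\|Q_{\beta^j}\|$. By (10), Cauchy–Schwarz and (F1),
$$\langle g,Q_\beta g\rangle\lesssim\rho\sqrt{1+\log(1/\rho)}\,\|Q_\beta\| .$$

**Bandwidths with $\nu_t\le\rho$.** Let $t'$ be the largest of these, and now put $f=g\mathbf 1_{M_{t'}}$. By (4), $\|g-f\|^2\le4\rho$. For each $t$ in the support, Lemma 2(c), (F3) and (10) give
$$A_f(t)\lesssim\langle f,Q_tf\rangle+\nu_t^2\lesssim\langle g,Q_tg\rangle+\rho\|Q_t\|+\nu_t^2\lesssim\rho\nu_t .$$
Here $A_f(t)=a_1t+a_2t^2$, where $a_1,a_2\ge0$ do not depend on $t$. Applying Lemma 3 to each non-zero term yields
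$$\sum_t\beta_tA_f(t)\lesssim\rho D^{1/6}\|Q_\beta\|.$$
Finally, by (F3) and Lemma 2(c) and (b),
$$\langle g,Q_\beta g\rangle\lesssim\rho\|Q_\beta\|+\sum_t\beta_tA_f(t)+\sum_t\beta_t\nu_t^2\lesssim\rho D^{1/6}\|Q_\beta\| .$$
Together with (9) and Section 4.1, this proves Proposition 1. $\square$

## 5 Examples

We give two constructions, one for each term in $\log n+D^{1/3}$. Each specifies $\pi$ and a mean zero function $g$ with $|g|\le1$, and thereby $p=(1+g)\pi$ and $q=(1-g)\pi$. We use the notation of Section 4.2 with $m=0$, so that $S(k_\beta)\le\|Q_\beta\|$.

Two estimates are common to both. In each example $\pi(\{0\})\ge1/2$, so every bounded function $F$ satisfies $\operatorname{var}_\pi F\ge\frac12\int(F-F(0))^2d\pi$. For every unit vector $v$, the power series gives $k_t\succeq w_t\otimes w_t$ and $k_t\succeq2t\,(w_t\langle v,\cdot\rangle)\otimes(w_t\langle v,\cdot\rangle)$. Hence
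$$S(k_t)\gtrsim\pi(t|x|^2\ge1),\qquad S(k_t)\gtrsim t\int_{t|x|^2\le1}\langle v,x\rangle^2d\pi. \tag{11}$$

Next, let $Z\ge0$ be a function with $\pi(Z>z)\lesssim1/z$ for all $z>0$, and put $\varphi_j=\min\{1,2^{-j}Z\}$. For $i\le j$, integrating the tail bound gives
$$\langle\varphi_i,\varphi_j\rangle\lesssim\int_0^{2^i}2^{1-i-j}\,dz+\int_{2^i}^{2^j}2^{-j}\,\frac{dz}z\lesssim2^{-j}(1+j-i).$$
Therefore
$$\Big\|\sum_{j=1}^N2^j\varphi_j\otimes\varphi_j\Big\|^2=\sum_{i,j=1}^N2^{i+j}\langle\varphi_i,\varphi_j\rangle^2\lesssim N. \tag{12}$$

### 5.1 Differences at many lengthscales

Let $D=1$ and $N\ge1$. For $1\le l\le N$, give each of the points $\pm2^l$ mass $2^{-l-2}$, and set $g(\pm2^l)=\pm2^{(l-N)/2}$. Put the remaining mass at $0$, with $g(0)=0$. We claim that
$$\sup_{t>0}r(k_t)\lesssim2^{-N},\qquad r\Big(\sum_{j=1}^N2^jk_{4^{-j}}\Big)\gtrsim\sqrt N\,2^{-N}. \tag{13}$$

The feature vectors of $2^l$ and $-2^l$ are at distance $O(\min\{1,2^l\sqrt t\})$. By the triangle inequality,
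$$\langle g,k_tg\rangle\lesssim2^{-N}\Big(\sum_{l=1}^N2^{-l/2}\min\{1,2^l\sqrt t\}\Big)^2\lesssim2^{-N}\min\{1,\sqrt t,2^Nt\}.$$
For $t\ge4^{-N}$, the first bound in (11) gives $S(k_t)\gtrsim\min\{1,\sqrt t\}$. For $t<4^{-N}$, the second gives $S(k_t)\gtrsim2^Nt$. This proves the first claim.

For the second, note that $xg(x)\ge0$. At $t=4^{-j}$, keeping only the points $\pm2^j$ gives
$$\langle g,k_tg\rangle\ge2t\Big(\int w_t\,xg\,d\pi\Big)^2\gtrsim2^{-j-N}.$$
The combination thus has signal $\gtrsim N2^{-N}$. The kernel $Q_t$ is positive semidefinite, and $Q_t(x,x)=2(1-w_t(x))\le2\min\{1,tx^2\}$. Hence $|Q_{4^{-j}}|\le2\varphi_j\otimes\varphi_j$ with $Z=|x|$. By (12), the noise of the combination is $O(\sqrt N)$, which proves (13).

### 5.2 One difference, with outliers at many lengthscales

In the second example, $p$ and $q$ differ only in the sign of one small coordinate. Each bandwidth is disturbed by outliers at its own lengthscale. These disturbances are nearly orthogonal, so a combination averages them out.

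Let $D'=D-2\ge N^3$ with $N\geq1$, and let $e_0,e_1,\dots,e_{D'},e_*$ be an orthonormal basis of $\mathbb R^D$. Put $a=N^{-1/4}$, and define $\pi$ as follows.

- Layer $0$ has mass $1/4$, spread uniformly over the points $e_i\pm ae_0$, $1\le i\le D'$.
- For $1\le l\le N$, layer $l$ has mass $2^{-l-3}$, spread uniformly over the points $2^{l/2}e_i$, $1\le i\le D'$.
- The point $2^{N/2}e_*$ has mass $2^{-N-3}$.
- The remaining mass is at the origin.

Set $g(e_i\pm ae_0)=\pm1$, and $g=0$ elsewhere. We claim that
$$\sup_{t>0}r(k_t)\lesssim N^{-1/2},\qquad r\Big(\sum_{j=1}^N2^jk_{2^{-j}}\Big)\gtrsim1. \tag{14}$$

A direct calculation gives
$$\langle g,k_tg\rangle=\frac{1-e^{-4ta^2}}{32}\left(\frac1{D'}+\Big(1-\frac1{D'}\Big)e^{-2t}\right).$$
This is $\asymp a^2t$ for $t\le1$. For $t>1$ it is $O(a^2)$, since $1/D'\le a^2$. On the other hand, $S(k_t)\gtrsim\min\{1,t\}$ for all $t$. This follows from the first bound in (11) when $t\ge2^{-N}$, and from the second with $v=e_*$ when $t<2^{-N}$. The first claim follows.

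The combination has signal $\gtrsim Na^2=\sqrt N$, so we must show that its noise is $O(\sqrt N)$. With $Z=|x|^2$ we have $|u_{2^{-j}}|\le\varphi_j$. By (12), the terms $u_t\otimes u_t$ contribute $O(\sqrt N)$.

For the terms $R_t$, use $|R_t(x,y)|\le\min\{1,2t|\langle x,y\rangle|\}$. Only three kinds of pairs have non-zero inner product.

- Pairs in layers $l,l'$ with the same index $i$ have total mass $O(2^{-l-l'}/D')$ and satisfy $\langle x,y\rangle^2\lesssim2^{l+l'}$. Summed over $l,l'$, they contribute $O(t^2N^2/D')$ to $\|R_t\|^2$.
- Pairs in layer $0$ with different indices contribute $O(t^2a^4)$.
- The point $2^{N/2}e_*$ paired with itself contributes at most $4^{-N}$.

Since $D'\ge N^3$, we get $\|R_t\|\lesssim tN^{-1/2}+2^{-N}$. Thus $\sum_{j=1}^N2^j\|R_{2^{-j}}\|\lesssim\sqrt N$, which proves (14).

### 5.3 Proof of Theorem 2

Replacing $g$ by $\theta g$, where $0<\theta\le1$, leaves $\pi$ unchanged and multiplies every ratio $r(k)$ by $\theta^2$.

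Embed the first example in $\mathbb R^D$, and take
$$N=\min\{d,\max\{1,\lfloor\log_4n\rfloor\}\},\qquad\theta^2=2^{N-1}/\sqrt{nN}\le1 .$$
If $D\ge3$, we may instead use the second example, with
$$N=\min\{d,\lfloor(D-2)^{1/3}\rfloor\},\qquad\theta^2=n^{-1/2}.$$
In either case, (13) or (14) provides a combination of $N\le d$ kernels with ratio $\gtrsim n^{-1/2}$, while $r(k_t)\lesssim(nN)^{-1/2}$ for all $t>0$. By Lemma 1, the combination has cost $O(n)$, and every single bandwidth has cost $\gtrsim nN$. The larger available value of $N$ is $\gtrsim\min\{d,\log n+D^{1/3}\}$. $\square$

## 6 Conclusions

Under the criterion of [4], non-negative combinations of $d$ isotropic Gaussian kernels improve on the best single bandwidth by at most a factor of order $\min\{d,\log n+D^{1/3}\}$, and this factor is attained. Continuous tuning of one bandwidth is therefore a near substitute for a combination in fixed dimension, but can be polynomially worse in the dimension.

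The dimension term requires a large range of bandwidths. By (7), $D^{1/3}$ in Theorem 1 may be replaced by the number of dyadic intervals that meet $T$.

We have not optimized the constants, and we have not accounted for the training data needed to find the weights. The upper bound uses non-negativity of the weights throughout, so it does not cover Mahalanobis aggregation as in [1]. The corresponding question for anisotropic Gaussian kernels is also left open.

## Appendix A: Proof of Lemma 4

We take $\varepsilon$ sufficiently small throughout. For $0<t\le\tau$, let $\kappa_t=k_t/\langle1,k_t1\rangle$. Since $\ell$ is non-decreasing,
$$S(\kappa_t)\le\|\kappa_t-1\|=(e^{2\ell(t)}-1)^{1/2}\le\varepsilon .$$
The function $z\mapsto\int e^{-t|x-z|^2}d\pi(x)$ is smooth and positive, and vanishes at infinity. Let $z_t$ be a maximizer, and put
$$v(x)=\frac{e^{-t|x-z_t|^2}}{\langle1,k_t1\rangle^{1/2}},\qquad a_t=\int v\,d\pi,\qquad\Gamma(x,y)=2t\langle x-z_t,y-z_t\rangle .$$
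Then $\kappa_t=(v\otimes v)e^\Gamma$, so $\kappa_t\succeq v\otimes v$ and $\kappa_t\succeq(v\otimes v)\Gamma\succeq0$. Stationarity at $z_t$ gives $\int v(x)(x-z_t)\,d\pi=0$, so the kernel $(v\otimes v)\Gamma$ is already centred. By (F1),
$$\|v-a_t\|^2\le\varepsilon,\qquad\|(v\otimes v)\Gamma\|\le\varepsilon. \tag{15}$$

Suppose $a_t\ge1/2$. The set $B_0=\{|v-a_t|\le\varepsilon^{1/4}\}$ has mass at least $1-\sqrt\varepsilon$. On it, $v=a_t(1+O(\varepsilon^{1/4}))$ and $v\ge1/4$. By (15),
$$\iint_{B_0\times B_0}\left(\Gamma^2+(\kappa_t-1)^2\right)d\pi\,d\pi=O(\varepsilon^2).$$
Some pair in $B_0\times B_0$ therefore has $\Gamma=O(\varepsilon)$ and $\kappa_t=1+O(\varepsilon)$. Evaluating $\kappa_t=(v\otimes v)e^\Gamma$ at this pair gives $a_t=1+O(\varepsilon^{1/4})$.

It follows that $a_t\notin[1/2,3/4]$ for every $t\le\tau$. The map $t\mapsto a_t$ is continuous, since $|\partial_te^{-ts}|\le1/t$ uniformly in $s\ge0$. Comparing the maximum with the value at a fixed $z$ shows that $\liminf_{t\to0}a_t\ge1$. Hence $a_\tau>3/4$, and the preceding paragraph applies at $t=\tau$.

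Now fix $t=\tau$, and let
$$\xi(x,y)=\log\kappa_\tau(x,y)=\log v(x)+\log v(y)+\Gamma(x,y).$$
We have shown that $\iint_{B_0\times B_0}\xi^2\,d\pi\,d\pi=O(\sqrt\varepsilon)$. By Markov's inequality, the set
$$B=\Big\{x\in B_0:\int_{B_0}\xi(x,y)^2d\pi(y)\le\varepsilon^{1/4}\Big\}$$
has mass $1-O(\varepsilon^{1/4})\ge1/2$. It is bounded, because $v\ge1/4$ on it.

Let $\pi_B$ be $\pi$ conditioned on $B$. Place the origin at the mean of $\pi_B$, and set $m=\int|x|^2d\pi_B$. This gives the two integral identities of the lemma. Since $\xi=-\Lambda(\tau)-\tau|x-y|^2$, every $x\in B$ satisfies
$$-\Lambda(\tau)-2\tau m-\tau b(x)=\int\xi(x,y)\,d\pi_B(y)=O(\varepsilon^{1/8}).$$
Averaging over $x\sim\pi_B$ gives $\Lambda(\tau)+2\tau m=O(\varepsilon^{1/8})$. Hence $\tau|b|=O(\varepsilon^{1/8})$ on $B$. Finally, $e^{\tau\psi}=e^{\Lambda(\tau)+2\tau m}\kappa_\tau$, so $\|e^{\tau\psi}-1\|=O(\varepsilon^{1/8})$. Both bounds are at most $\delta$ once $\varepsilon$ is small enough. $\square$

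## References

[1] A. Chatterjee and B. B. Bhattacharya. Boosting the power of kernel two-sample tests. arXiv:2302.10687, 2023.

[2] D. Garreau, W. Jitkrittum, and M. Kanagawa. Large sample analysis of the median heuristic. arXiv:1707.07269, 2017.

[3] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[4] A. Gretton, B. Sriperumbudur, D. Sejdinovic, H. Strathmann, S. Balakrishnan, M. Pontil, and K. Fukumizu. Optimal kernel choice for large-scale two-sample tests. In *Advances in Neural Information Processing Systems 25*, pages 1205–1213, 2012.

[5] O. Hagrass, B. K. Sriperumbudur, and B. Li. Spectral regularized kernel two-sample tests. arXiv:2212.09201, 2022.

[6] J. M. Kübler, W. Jitkrittum, B. Schölkopf, and K. Muandet. Learning kernel tests without data splitting. In *Advances in Neural Information Processing Systems 33*, 2020.

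[7] T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *JMLR*, 25(334):1–62, 2024.

[8] A. Ramdas, S. J. Reddi, B. Póczos, A. Singh, and L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655, 2015.

[9] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841, 1938.

[10] A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj, and A. Gretton. MMD aggregated two-sample test. *JMLR*, 24:1–81, 2023.

[11] R. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

[12] B. Sriperumbudur, K. Fukumizu, A. Gretton, G. Lanckriet, and B. Schölkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. In *Advances in Neural Information Processing Systems 22*, 2009.

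[13] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM*, 56(3), 2009.

[14] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.

[15] D. J. Sutherland, H.-Y. Tung, H. Strathmann, S. De, A. Ramdas, A. Smola, and A. Gretton. Generative models and model criticism via optimized maximum mean discrepancy. In *ICLR*, 2017.

[16] J. Yan and X. Zhang. Kernel two-sample tests in high dimension: interplay between moment discrepancy and dimension-and-sample orders. arXiv:2201.00073, 2022.

[17] Z. Zhou, X. Tian, L. Peng, C. Lei, A. Schrab, D. J. Sutherland, and F. Liu. DUAL: Learning diverse kernels for aggregated two-sample and independence testing. In *Advances in Neural Information Processing Systems 38*, 2025.
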